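# Perceptron Training of Hidden Markov Models on Data from the Model: Inconsistency, and a Tight Bound for Voting

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the perceptron algorithm for trigram taggers, with lexicographic tie-breaking, when the training sentences have length $L$ and are drawn independently from a trigram HMM. For all large $L\equiv2 \pmod 3$ we construct an open set of HMMs, with six tags and six words, on which the best tagger errs on an $O(\log L/L)$ fraction of sentences. Relative-frequency estimates attain this error in the limit. Yet with unlimited data, and any number of passes in a fixed order, the voted and averaged perceptrons get 99% of all tags wrong. For voting we prove a matching upper bound: over six-tag HMMs with Bayes error at most $\epsilon\ge2^{-L}$, the worst limiting error is $\Theta(\min\{1,\epsilon L/\log L\})$.

## 1 Introduction

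The perceptron algorithm of (Collins 2002) is a standard way to train a tagger. It was proposed as an alternative to maximum-likelihood estimation of HMMs, and to conditional random fields (Lafferty et al. 2001). Its guarantees, which extend those of (Freund & Schapire 99), are stated in terms of margins, and do not involve the number of candidate tag sequences. However, they leave a basic question open. If the data really come from an HMM, and that HMM can be tagged almost perfectly, does the perceptron learn a good tagger?

In this paper we show that it need not. We use exactly the trigram and tag/word features of section 2.1 of (Collins 2002), so the optimal tagger is in the model class and can be learned by counting. We give HMMs on which the optimal tagger is right on almost every sentence, while the voted and averaged perceptrons are wrong on almost every word. The failure persists with unlimited data, and under small changes to the HMM.

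We also find the exact size of the effect for voting. With six tags, and a Bayes error that is not exponentially small, the worst-case ratio of limiting error to Bayes error is of order $L/\log L$. Thus the independence from the number of candidates in Collins's theorems cannot be carried over to guarantees relative to the Bayes error.

The closest earlier work is on herding (Welling 2009). (Gelfand et al. 2010) use the perceptron cycling theorem to show that perceptron predictions match the feature counts of the data, and our lemma 1 rests on their observation. Herding is known not to reproduce the maximum-entropy distribution in general (Chen and Welling 2016). Our results measure what this costs in tagging error.

There is also a literature on the inconsistency of structured hinge losses: see (Liu 2007; Nowak-Vila et al. 2022; Fei and Luo 2026). There each input has its own unrestricted scores, and for Hamming loss a failure requires that no output have probability above $1/2$ (Nowak-Vila et al. 2022). Our failures occur on sentences whose tags are nearly certain, and they are caused by shared parameters. Lower bounds for convex losses with linear predictors appear in (Long and Servedio 2010; Ben-David et al. 2012), but there the labels are not required to follow the log-linear model of the features. We know of no earlier lower bound of the present kind for data generated by the HMM being trained.

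## 2 Parameter Estimation

### 2.1 HMM Taggers

Fix a tag set $\mathcal T$ with $|\mathcal T|\ge2$, a finite vocabulary, and a length $L$. A trigram HMM assigns to words $x=x_{[1:L]}$ and tags $y=y_{[1:L]}$ the probability

$$p(x,y)=\prod_{i=1}^L p(y_i\mid y_{i-2},y_{i-1})\,p(x_i\mid y_i),$$

where $y_{-1}=y_0=\mathtt{NULL}$. We call $z\in\mathcal T^L$ **legal** for $x$ if $p(x,z)>0$.

For a tagger $F$, let $\mathrm{err}(F)=\Pr(F(x)\ne y)$, and let $\mathrm{tagerr}(F)$ be the expected fraction of positions at which $F(x)$ and $y$ differ. Clearly $\mathrm{tagerr}\le\mathrm{err}$. The **Bayes error** is $\epsilon^*=\min_F\mathrm{err}(F)$. Relative-frequency estimates of $p(x,y)$ converge almost surely to the truth, so the error of the resulting Viterbi tagger converges to $\epsilon^*$.

### 2.2 The Perceptron

Let $\Phi(x,y)$ be the vector of counts of tag trigrams and tag/word pairs. A parameter vector $\alpha$ defines the tagger

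$$z_\alpha(x)=\arg\max_{z\in\mathcal T^L}\alpha\cdot\Phi(x,z).$$

Ties are broken lexicographically under a fixed order on the tags. Any order will do, and sequences may be compared from either end.

The training set consists of the first $n$ terms of an i.i.d. sequence drawn from $p$. Training starts at $\alpha=0$ and makes $T$ passes over this set, always in the same order. The update on an example $(x,y)$ is

$$\alpha\leftarrow\alpha+\Phi(x,y)-\Phi(x,z_\alpha(x)).\tag{1}$$

### 2.3 Voting and Averaging

Recording $\alpha$ after each example gives $nT$ vectors. The **voted** tagger $F^{\rm vote}_{n,T}$ returns the tag sequence predicted by the largest number of them, with ties broken arbitrarily. The **averaged** tagger $F^{\rm avg}_{n,T}$ decodes with their mean. We write $F^{\rm last}_n$ for the tagger held at the end of the first pass.

## 3 Theory Limiting the Algorithm

Logarithms are natural. Proofs are in section 5.

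**Theorem 1** *For every $\tau\in(0,1)$ there are constants $C,L_0$ with the following property. Let $L\ge L_0$ with $L\equiv2\pmod3$, and let $q\in(0,1]$. Then there is a nonempty open set of trigram HMMs, with six tags, six words and all probabilities positive, each of which satisfies*

$$\epsilon^*\le Cq\,\frac{\log L}{L}$$

*and, almost surely,*

$$\liminf_{n\to\infty}\ \inf_{T\ge1}\ \min\left\{\mathrm{tagerr}(F^{\rm vote}_{n,T}),\ \mathrm{tagerr}(F^{\rm avg}_{n,T})\right\}\ge(1-\tau)q .$$

*Each also satisfies $\liminf_n E[\mathrm{tagerr}(F^{\rm last}_n)]\ge(1-\tau)q$.*

The example in the abstract has $q=1$ and $\tau=0.01$. The bound is uniform in $T$, so tuning $T$ on development data does not help. A fixed count cut-off does not help either, since every possible feature eventually passes it.

### 3.1 A matching upper bound

**Theorem 2** *Take any trigram HMM and any $\epsilon\in(0,1]$ with $\epsilon^*\le\epsilon$. Put $\Lambda=L\log|\mathcal T|+\log(e/\epsilon)$. Then almost surely*

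$$\limsup_{n\to\infty}\ \sup_{T\ge1}\ \mathrm{err}(F^{\rm vote}_{n,T})\le\frac{7\epsilon\Lambda}{\log\Lambda}.$$

*Also $\limsup_nE[\mathrm{err}(F^{\rm last}_n)]\le4\epsilon\Lambda/\log\Lambda$.*

With six tags and $\epsilon\ge2^{-L}$ we have $L\le\Lambda\le4L$. Taking $\tau=1/2$ and $q=\min\{1,\epsilon L/(C\log L)\}$ in theorem 1 therefore gives the following.

**Corollary 1** *Let $L\equiv2\pmod3$ be large, let $2^{-L}\le\epsilon\le1$, and let $T\ge1$. The supremum of $\limsup_nE[\mathrm{err}(F^{\rm vote}_{n,T})]$ over six-tag trigram HMMs with $\epsilon^*\le\epsilon$ is*

$$\Theta\left(\min\left\{1,\ \frac{\epsilon L}{\log L}\right\}\right),$$

*with absolute constants. The same holds for $\mathrm{tagerr}$, and for $F^{\rm last}_n$.*

Theorem 2 has no analogue for averaging. Take $L=1$, one word, and two tags, where the tag that loses ties has probability $\epsilon<1/2$. The parameters move between $0$ and a single vector that favors the rare tag. Once that tag has been seen, the average favors it too, and has error $1-\epsilon$.

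### 3.2 Adding a margin

A natural remedy is to require a margin, as in (Taskar et al. 2003; Tsochantaridis et al. 2005). With $\mathrm{Ham}$ denoting Hamming distance, the expected loss of these methods is

$$\mathcal H(\alpha)=E\max_{z\in\mathcal T^L}\big[\mathrm{Ham}(y,z)+\alpha\cdot\Phi(x,z)-\alpha\cdot\Phi(x,y)\big].$$

The same construction applies, although here we allow zero probabilities and bound only the sentence error.

**Theorem 3** *For every $\tau>0$ there are $C,L_0$ such that, for $L$ and $q$ as in theorem 1, some trigram HMM with six tags and six words has $\epsilon^*\le Cq\log L/L$, while every minimizer $\alpha$ of $\mathcal H$ has $\mathrm{err}(z_\alpha)\ge(1/2-\tau)q$.*

## 4 The Construction

### 4.1 The Model

Let $L=3N+2$. Choose $0<\nu\le\eta\le10^{-3}$, and put $\lambda=25\log L/(\eta^2L)$. We take $L$ large enough that $\lambda<1/2$. Figure 1 gives the emissions of an HMM $p_0$.

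| Tag | Word emitted |
|---|---|
| `S`, `Z` | `o` |
| `P` | `b` with probability $\eta^2$, otherwise `a` |
| `Q` | `b` with probability $\eta^2/2$, otherwise `a` |
| `F` | `f` with probability $L^{-2}$, otherwise `c` |
| `G` | `g` with probability $L^{-2}$, otherwise `c` |

Figure 1: Emission probabilities of $p_0$.

There are three kinds of tag sequence.

- **Trivial**, with probability $1-q$. Every tag is `Z`.
- **Noisy**, with probability $q\nu$. The sequence is $\mathtt{SS}X_1\mathtt{SS}X_2\cdots X_N\mathtt{SS}$. Each *slot* $X_j$ is independently `Q` with probability $\eta$, and `P` otherwise.
- **Alternating**, with probability $q(1-\nu)$. A *phase* $\sigma=\pm1$ is chosen uniformly. If $\sigma=+1$, odd positions take tags from $\{\mathtt P,\mathtt F\}$ and even positions from $\{\mathtt Q,\mathtt G\}$. If $\sigma=-1$, the roles are exchanged. Each position independently takes the first tag of its pair with probability $\lambda$.

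This is a trigram model. The first tag determines the kind of sequence and the phase. In a noisy sequence, the context $\mathtt{SS}$ is followed by a slot, and every other context containing `S` is followed by `S`. In an alternating sequence no context contains `S`, and the previous tag determines the next pair. Transitions from unreachable contexts are arbitrary.

A noisy sentence has $2^N$ legal taggings. A trivial sentence has one, as does an alternating sentence containing `f` or `g`. We call the other alternating sentences **plain**; they have total probability at least $q(1-\nu)(1-1/L)$. A plain sentence has two legal taggings $y^+$ and $y^-$, one for each phase, and these differ at every position.

### 4.2 The Bayes Error

In an alternating sentence, let $D$ be the number of `b`'s tagged `P` minus the number tagged `Q`. Consider the rule that assigns $\{\mathtt P,\mathtt F\}$ to whichever parity has more `b`'s. It errs only if $D\le0$.

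Given $\sigma$, the variable $D$ is the difference of independent binomials with parameters $(n_1,\lambda\eta^2)$ and $(n_2,\lambda\eta^2/2)$, where $|n_i-L/2|\le1/2$. For large $L$,

$$\Pr(D\le0)\le E\,2^{-D/2}\le \max_\sigma e^{-\lambda\eta^2(0.29n_1-0.208n_2)}\le e^{-\lambda\eta^2L/25}=1/L .$$

Counting every noisy sentence as an error gives

$$\epsilon^*\le q(\nu+1/L).\tag{2}$$

### 4.3 Why Training Fails

This paragraph is informal. The word `b` is better evidence for `P` than `a` is, and finding the phase depends on this fact. Noisy sentences are rare, but each causes an update of order $L$, against order $\log L$ for a plain sentence. So when $\nu L\gg\log L$, the noisy sentences control the weights of `a` and `b`. In those sentences both words should be tagged `P`, and the perceptron usually gets both signs right. The sizes of the weights, however, reflect the sizes of the updates, and `a` is much more frequent than `b`. The perceptron therefore treats `a` as the better evidence for `P`, and reverses the phase.

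## 5 Proofs of the Theorems

### 5.1 Stationary Distributions

We use the perceptron cycling theorem (Block and Levin 70): *for each finite set $A\subset\mathbb R^d$ there is a constant $B$ such that every sequence with $\alpha_0=0$, $\alpha_{j+1}=\alpha_j+a_j$, $a_j\in A$ and $\alpha_j\cdot a_j\le0$ satisfies $\|\alpha_j\|\le B$.*

Let $W$ be the set of vectors reachable from $0$ by applying Eq. 1 to arbitrary pairs $(x,y)$ of length $L$. These vectors are integral and bounded, so $W$ is finite. It does not depend on $p$. With examples drawn from $p$, Eq. 1 defines a Markov chain on $W$. Let $\Pi(p)$ be the convex set of its stationary distributions.

**Lemma 1** *Let $\pi\in\Pi(p)$. If $\pi(\alpha)>0$ and $p(x)>0$, then $z_\alpha(x)$ is legal. Moreover, for independent $\alpha\sim\pi$ and $(x,y)\sim p$,*

$$E[-\log p(z_\alpha(x)\mid x)]=E[-\log p(y\mid x)].\tag{3}$$

**Proof:** The expected update is zero, so $E\,\Phi(x,z_\alpha(x))=E\,\Phi(x,y)$. Counts are nonnegative, so a transition or emission of probability zero is never predicted. This proves legality. On legal pairs, $\log p(x,z)$ is a fixed linear function of $\Phi(x,z)$. Hence $E\log p(x,z_\alpha(x))=E\log p(x,y)$, and subtracting $E\log p(x)$ gives Eq. 3. ∎

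**Lemma 2** *Let $\pi_{n,T}$ be the empirical distribution of the $nT$ parameter vectors. Almost surely $\sup_T\mathrm{dist}(\pi_{n,T},\Pi(p))\to0$. Also, the law of the vector at the end of the first pass converges to a member of $\Pi(p)$.*

**Proof:** From each start in $W$, run the chain on the same infinite sequence of examples. By the ergodic theorem for finite chains, the empirical distribution of the first $n$ states almost surely approaches $\Pi(p)$. As $W$ is finite, this holds uniformly over the start. Every pass is one of these runs, and $\Pi(p)$ is convex, which proves the first claim.

Each recurrent state is in the support of some stationary distribution. By lemma 1 it tags the next example correctly with positive probability, so it has a self-loop. All recurrent classes are therefore aperiodic, which proves the second claim. ∎

### 5.2 The Lower Bound

Fix any $\pi\in\Pi(p_0)$, and let $\alpha\sim\pi$ be independent of the example. We repeatedly use the fact that every function of $\alpha$ has expected change zero. This is the standard drift method (Meyn and Tweedie 93).

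Throughout, $\eta$ is fixed, and constants in $O(\cdot)$ may depend on it. We write $o(1)$ for terms that tend to zero as $\nu L/\log L\to\infty$, uniformly in $q$ and $\pi$. Note that this limit forces $L\to\infty$. We write $\Delta h$ for the change in $h$ during one update, and $h_+=\max\{h,0\}$.

**Updates on noisy sentences.** With $e$ denoting unit feature vectors, define for $j\in\{\mathtt a,\mathtt b\}$

$$u_j=(e_{\mathtt{SSP}}+e_{\mathtt{SPS}}+e_{\mathtt{PSS}}+e_{\mathtt P,j})-(e_{\mathtt{SSQ}}+e_{\mathtt{SQS}}+e_{\mathtt{QSS}}+e_{\mathtt Q,j}).$$

This is the effect on $\Phi$ of changing a slot with word $j$ from `Q` to `P`. We have $\|u_j\|^2=8$ and $u_a\cdot u_b=6$. Put

$$s=\frac{\alpha\cdot u_a}{8N},\qquad t=\frac{\alpha\cdot u_b}{8N},\qquad r=t-\tfrac34s .$$

By lemma 1, the prediction is the lexicographically first legal maximizer. So all slots with word $j$ receive the same tag, determined by the sign of $\alpha\cdot u_j$ and the order on tags. Let $J_j=1$ if this tag is `Q`, and $J_j=0$ otherwise. Then $J_a=1$ implies $s\le0$, and $J_a=0$ implies $s\ge0$. The same holds for $J_b$ and $t$.

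The update is $N(\delta_au_a+\delta_bu_b)$. If $J_j=1$, then $\delta_j$ is the fraction of all slots that have word $j$ and true tag `P`. If $J_j=0$, it is minus the fraction that have word $j$ and true tag `Q`. Thus

$$\Delta s=\delta_a+\tfrac34\delta_b,\qquad\Delta r=\tfrac7{16}\delta_b .$$

Given $\alpha$, the mean of $\delta_a$ is $(1-\eta)(1-\eta^2)$ or $-\eta(1-\eta^2/2)$. The mean of $\delta_b$ is $(1-\eta)\eta^2$ or $-\eta^3/2$. Both variances are at most $1/N$. With $\kappa=7\eta^3/32$, the conditional means $d_s,d_r$ of $\Delta s,\Delta r$ therefore satisfy

$$\begin{aligned}d_s&\in[-2\eta,-\eta/2]\ \text{ if }J_a=0,&\qquad d_s&\in[1-2\eta,1]\ \text{ if }J_a=1,\\ d_r&=-\kappa\ \text{ if }J_b=0,& d_r&\in[\kappa,\eta^2]\ \text{ if }J_b=1.\end{aligned}\tag{4}$$

**Updates on plain sentences.** The *skeleton* of a plain sentence is the set of positions holding `a` or `b`. Let $K$ be its size. Conditional on the sentence being plain, $\sigma$ is uniform and independent of the skeleton. The skeleton contains each position independently with some probability $\lambda'\in[\lambda,2\lambda]$. Put $k=\lambda'L=\Theta(\log L)$, so that $E(1+K)^2=O(k^2)$.

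Let $v=\Phi(x,y^+)-\Phi(x,y^-)$. By lemma 1 the update is $0$ or $\sigma v$. The counts of $\mathtt{FGFG}\cdots$ and $\mathtt{GFGF}\cdots$ differ by $O(1)$, and each skeleton position alters at most four feature occurrences in each tagging. Hence $\|v\|=O(1+K)$, and $s,r$ change by $O((1+K)/N)$.

No other sentences cause updates. Stationarity therefore gives, for any function $h$ of $\alpha$,

$$\big|E[\Delta h\mid\text{noisy}]\big|\le\nu^{-1}E\big[\,|\Delta h|\;\big|\;\text{plain}\big].\tag{5}$$

Now $k/(\nu N)=o(1)$, and a noisy step has variance $O(1/N)$ about its mean. So for any $O(1)$-Lipschitz function $h(s,r)$,

$$E[h(s+d_s,r+d_r)-h(s,r)]=o(1).\tag{6}$$

**Lemma 3** *Let $V$ be the $\ell_\infty$ distance from $(s,r)$ to the box $[-2\eta,1]\times[-1,2\eta]$. Then $EV=o(1)$.*

**Proof:** Let $(s',r')=(s+d_s,r+d_r)$, and let $V'$ be its distance to the box. Eq. 4 gives the following.

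- If $J_a=0$, then $s\ge0$, so $-2\eta\le s'\le s-\eta/2$.
- If $J_a=1$, then $s\le0$, so $s+1/2\le s'\le1$.
- If $J_b=1$, then $r'\ge r+\kappa$. Also $r\le-3s/4$, so $r'\le\frac34(2\eta+V)+\eta^2\le2\eta+V-\kappa$.
- If $J_b=0$, then $r'=r-\kappa$. Also $r\ge-3s/4$, so $r'\ge-\frac34(1+V)-\kappa\ge-1-(V-\kappa)$.

Hence $V'\le(V-\kappa)_+$. For each $\rho\in(0,\kappa]$ it follows that

$$V^2-V'^2\ge V\min\{V,\kappa\}\ge\rho(V-\rho).$$

A displacement of size $\ell$ changes $V^2$ by at most $2V\ell+\ell^2$. Applying Eq. 5 to $V^2$ thus gives

$$E[V^2-V'^2]\le O\!\left(N^{-1/2}+\frac{k}{\nu N}\right)(1+EV).$$

So $\rho(EV-\rho)\le o(1)(1+EV)$, and $EV\le\rho+o(1)$. As $\rho$ is arbitrary, the lemma follows. ∎

In particular $E(|s|+|t|)=O(1)$. Define $\theta=s-t=s/4-r$. Since $s\ge s_+-2\eta-V$ and $r\le2\eta+V$,

$$\theta\ge s_+/4-3\eta-2V.\tag{7}$$

**Lemma 4** *For fixed $\ell\ge2\eta$ we have $\Pr(s\le\ell)\le9\ell+o(1)$. Also $Es\ge1/40$ once $\nu L/\log L$ is large enough.*

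**Proof:** Eq. 6 gives $Ed_s=o(1)$, and Eq. 4 gives $d_s\ge J_a-2\eta$. So $\Pr(J_a=1)\le2\eta+o(1)$.

Let $h(s)$ be $s$ clipped to $[-2\eta,\ell]$, and consider the step from $s$ to $s+d_s$. If $J_a=1$, then $h$ rises by at most $2\ell$. If $J_a=0$, then $h$ does not rise, and it falls by at least $\eta/2$ when $s\le\ell$. By Eq. 6,

$$\tfrac\eta2\Pr(J_a=0,\ s\le\ell)\le4\ell\eta+o(1).$$

Adding the case $J_a=1$ proves the first claim. Taking $\ell=1/18$ and using lemma 3 gives $Es\ge1/36-2\eta-o(1)$, which proves the second. ∎

**The margin on a plain sentence.** Until the end of lemma 6, $(x,y)$ denotes an example conditioned to be plain.

Let $v^\circ$ be the vector $v$ of the sentence obtained by changing every `b` to `a`. It depends only on the skeleton, and

$$\sigma v=\sigma v^\circ+D(u_b-u_a).\tag{8}$$

Write $v^\circ=v_\parallel+v_\perp$, with $v_\parallel$ in the span of $u_a,u_b$ and $v_\perp$ orthogonal to it. Then $\|v_\perp\|=O(1+K)$. Also $v^\circ\cdot u_b=0$ and $v^\circ\cdot u_a=2D^\circ$, where $D^\circ$ is the number of odd skeleton positions minus the number of even ones. So $|\alpha\cdot v_\parallel|=O(N(|s|+|t|)|D^\circ|)$.

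Put $\mu=k\eta^2/4$. The variables $D^\circ$ and $D-\mu$ have mean $O(1)$ and variance $O(k)$. By Eq. 8, the normalized margin of the true tagging over the opposite phase is

$$m:=\frac{\sigma\,\alpha\cdot v}{8N\mu}=\sigma\beta-\theta+\xi,\tag{9}$$

where

$$\beta=\frac{\alpha\cdot v_\perp}{8N\mu},\qquad\xi=\frac{\sigma\,\alpha\cdot v_\parallel}{8N\mu}-\theta\,\frac{D-\mu}{\mu}.$$

Since $\alpha$ is independent of the example, $E|\xi|=O(k^{-1/2})=o(1)$.

The term $\beta$ collects all the parameters that noisy sentences do not control. The next two lemmas show that it cannot repair the sign of $m$. Put $\gamma=\sqrt\eta$.

**Lemma 5** *$Em_+\le3\eta+o(1)$, and $\Pr(z_\alpha(x)=y)\le21\gamma+o(1)$.*

**Proof:** Let $I$ indicate that $z_\alpha(x)=y$. By lemma 1, $mI=m_+$. The component of $\alpha$ orthogonal to $u_a,u_b$ changes only at errors on plain sentences, and then by $\sigma v_\perp$. Stationarity of its squared norm gives

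$$E\big[(1-I)(2\sigma\,\alpha\cdot v_\perp+\|v_\perp\|^2)\big]=0 .$$

Hence $E[(1-I)\sigma\beta]=O(k/N)=o(1)$. The phase is independent of $\beta$, so $E[\sigma\beta]=0$, and thus $E[I\sigma\beta]=o(1)$.

Multiplying Eq. 9 by $I$ now gives $Em_++E[I\theta]=o(1)$. By Eq. 7 and lemma 3,

$$Em_++\tfrac14E[Is_+]\le3\eta+o(1).$$

This proves the first claim. For the second, lemma 4 gives

$$EI\le\Pr(s\le\gamma)+E[Is_+]/\gamma\le9\gamma+12\gamma+o(1).\qquad∎$$

**Lemma 6** *Let $\bar\alpha=E\alpha$. With probability at least $1-16000\gamma-o(1)$ over plain examples, every $z\in\mathcal T^L$ maximizing $\bar\alpha\cdot\Phi(x,z)$ is wrong at every position outside the skeleton.*

**Proof:** Define $\chi(\alpha)=E[(\sigma\beta+r)_+\mid\alpha]$. We first show that $E\chi$ is small. The idea is that $\chi$ is small when $s$ is small, and changes much more slowly than $s$.

By Eq. 9, $\sigma\beta+r=m-\xi+s/4$, so

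$$\chi\le E[m_++|\xi|\mid\alpha]+s_+/4 .$$

Lemmas 3–5 now give $E\chi=O(1)$, and

$$E[\chi\,1_{s\le2\gamma}]\le12\eta+o(1),\qquad E[\chi\,1_{s>2}]\le3\eta+o(1).\tag{10}$$

The first bound uses $\Pr(s\le2\gamma)\le18\gamma+o(1)$. The second uses $s\le2V$ for $s>2$.

Let $h(s)$ be zero outside $[0,2]$, equal to $1$ at $\gamma$, and linear on $[0,\gamma]$ and $[\gamma,2]$, with $h(0)=h(2)=0$. Eq. 4 gives

$$h(s+d_s)-h(s)\ge\frac\eta4\,1_{2\gamma<s\le2}-\frac{2\eta}\gamma\,1_{0<s\le2\gamma}.\tag{11}$$

We apply Eq. 5 to $\chi h$, using $|\Delta(\chi h)-\chi\Delta h|\le|\Delta\chi|$. A plain update with vector $v$ has

$$|\Delta\chi|\le|\Delta r|+\frac{\|v\|\,E\|v_\perp\|}{8N\mu},$$

whose mean is $O(k/N)$. It also has $E[\chi|\Delta h|]=O(k/N)$. Hence $E[\Delta(\chi h)\mid\text{noisy}]=o(1)$.

A noisy update leaves $\beta$ unchanged for every skeleton, so it has $E|\Delta\chi|\le E|\Delta r|\le\eta^2$. Replacing $\Delta s$ by its conditional mean changes $E[\chi\Delta h]$ by $O(N^{-1/2})E\chi$. Therefore

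$$E\big[\chi\cdot(h(s+d_s)-h(s))\big]\le\eta^2+o(1).$$

Together with Eqs. 10 and 11, this gives $E[\chi\,1_{2\gamma<s\le2}]\le96\gamma+4\eta+o(1)$. Adding the two terms of Eq. 10, we get $E\chi\le97\gamma+o(1)$.

The normalized margin of $\bar\alpha$ is $\bar m=E[m\mid x,y]$. By Eq. 9 and lemma 4,

$$\bar m\le E[(\sigma\beta+r)_++|\xi|\mid x,y]-1/160 .$$

Markov's inequality gives $\Pr(\bar m\ge0)\le160\cdot97\gamma+o(1)\le16000\gamma+o(1)$.

Finally, suppose $\bar m<0$. Let $z$ be any tagging, legal or not, with $z_i=y_i$ at some position $i$ outside the skeleton. Form $x'$ by changing $x_i$ from `c` to whichever of `f`, `g` the tag $y_i$ can emit. Then $y$ is the only legal tagging of $x'$. By lemma 1, every $\alpha$ in the support of $\pi$ satisfies

$$\alpha\cdot(\Phi(x,z)-\Phi(x,y))=\alpha\cdot(\Phi(x',z)-\Phi(x',y))\le0 .$$

The same inequality holds for $\bar\alpha$. Under $\bar\alpha$ the opposite phase scores strictly more than $y$, so $z$ is not a maximizer. ∎

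**Proof of Theorem 1:** For an HMM $p$ and any distribution $\pi$ on $W$, consider the tag errors under $p$ of three rules: decoding with a random $\alpha\sim\pi$, voting with weights $\pi$, and decoding with the mean of $\pi$. For the last two, resolve each tie in the final choice in favor of the candidate closest to $y$. Let $R(p,\pi)$ be the least of the three errors. Sets of maximizers can only shrink under small enough perturbations, so $R$ is lower semicontinuous.

Let $\pi\in\Pi(p_0)$. By lemma 5 and Markov's inequality, the true tagging of a plain sentence receives at least half the vote with probability at most $42\gamma+o(1)$. Otherwise the opposite phase wins outright, and it is wrong at every position. Combining this with lemmas 5 and 6, and with $EK/L=o(1)$, we get

$$R(p_0,\pi)\ge q\,(1-\eta-16000\sqrt\eta-o(1)).$$

Choose $\eta$ with $\eta+16000\sqrt\eta<\tau/2$. Put $\nu=C\log L/(2L)$, with $C$ and then $L_0$ large enough. Then $R(p_0,\pi)>(1-\tau)q$ for all $\pi\in\Pi(p_0)$, and Eq. 2 gives $\epsilon^*<Cq\log L/L$.

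Both strict inequalities persist for all $p$ near $p_0$ and all $\pi$ near $\Pi(p)$. For $\epsilon^*$ this is continuity. If it failed for $R$, there would be $p_j\to p_0$ and $\pi_j$ with $\mathrm{dist}(\pi_j,\Pi(p_j))\to0$ and $R(p_j,\pi_j)\le(1-\tau)q$. As $W$ is finite, a subsequence of the $\pi_j$ converges. The transition matrix is continuous in $p$, so the limit lies in $\Pi(p_0)$. This contradicts lower semicontinuity.

The HMMs near $p_0$ with all probabilities positive form a nonempty open set. Lemma 2 gives the stated conclusions for each of them. ∎

### 5.3 The Upper Bound

**Proof of Theorem 2:** Let $y^*(x)$ be a most probable tagging, and put $\epsilon(x)=1-p(y^*(x)\mid x)$, so that $E\epsilon(x)=\epsilon^*$. Fano's inequality (Cover and Thomas 91) gives

$$E[-\log p(y\mid x)]\le\epsilon^*\log(e|\mathcal T|^L/\epsilon^*)\le\epsilon\Lambda,$$

where the middle term is read as $0$ if $\epsilon^*=0$.

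Let $\alpha\sim\pi\in\Pi(p)$ and $z=z_\alpha(x)$. If $z\ne y^*(x)$, then $p(z\mid x)\le\epsilon(x)$. By Eq. 3 and Markov's inequality,

$$\begin{aligned}\Pr(z\ne y^*(x))&\le\Pr\big(\epsilon(x)>\Lambda^{-1/2}\big)+\Pr\big(-\log p(z\mid x)\ge\tfrac12\log\Lambda\big)\\&\le\epsilon\sqrt\Lambda+\frac{2\epsilon\Lambda}{\log\Lambda}\ \le\ \frac{3\epsilon\Lambda}{\log\Lambda},\end{aligned}$$

where we used $0<\log\Lambda\le\sqrt\Lambda$.

The left side is linear in $\pi$. By lemma 2, the bound therefore holds in the limit for $\pi_{n,T}$, uniformly in $T$, and for the law of the vector at the end of the first pass. The vote can differ from $y^*(x)$ only if at least half the voters do, which costs a factor of two. Adding the error $\epsilon^*\le\epsilon\Lambda/\log\Lambda$ of $y^*$ gives the constants $7$ and $4$. ∎

### 5.4 The Hinge Loss

**Proof of Theorem 3:** Use $p_0$ with $\eta=10^{-3}$ and $\nu=C\log L/(2L)$. Let $\mathcal H_0\le\mathcal H$ be the loss with the maximum restricted to legal taggings. Making the weights of zero-probability features sufficiently negative leaves $\mathcal H_0$ unchanged and makes $\mathcal H=\mathcal H_0$. So every minimizer of $\mathcal H$ minimizes $\mathcal H_0$.

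Let $p_{Xj}$ be the probability that a slot has tag $X$ and word $j$. Then

$$\mathcal H_0(\alpha)=q\nu N\sum_{j\in\{a,b\}}\big[p_{\mathtt Pj}(1-\alpha\cdot u_j)_++p_{\mathtt Qj}(1+\alpha\cdot u_j)_+\big]+E\big[1_{\rm plain}\,(L-\sigma\,\alpha\cdot v)_+\big].$$

Put $\omega=|\alpha\cdot u_a-1|+|\alpha\cdot u_b-1|$. A move of length $O(\omega)$ in the span of $u_a,u_b$ sets both inner products to $1$. Both $p_{\mathtt Qj}$ and $p_{\mathtt Pj}-p_{\mathtt Qj}$ are at least $\eta^3/2$, so this move lowers the first term by at least $q\nu N\eta^3\omega/2$. It raises the second by at most $O(qk\omega)$. For large $C$, every minimizer therefore has $\omega=0$.

Eq. 8 then gives $\alpha\cdot v=\alpha\cdot v^\circ$. The comparison between $y^+$ and $y^-$, including any tie, now depends only on the skeleton. So for each skeleton, one of the two is never predicted. The phase is uniform and independent of the skeleton, and hence

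$$\mathrm{err}(z_\alpha)\ge\tfrac12\,q(1-\nu)(1-1/L).$$

For large $L_0$, this and Eq. 2 give the theorem. ∎

## 6 Conclusions

We have shown that perceptron training of a trigram HMM can fail almost completely on data from that same model, even when the data are almost perfectly taggable. Rare ambiguous sentences set the relative sizes of weights on which the common sentences depend. For the voted perceptron with six tags, the worst-case loss is a factor of order $L/\log L$ over the range of corollary 1.

The construction uses trigram contexts to share emission parameters between two kinds of sentence, and its tag process keeps its phase for a whole sentence. We do not know whether the same factor is attained by bigram models, or how large the tag error can be when the tag process mixes rapidly.
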